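\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cub}{cub}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal Diagonal Inner Products for Cochains on Sampled Manifolds}
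\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energies of circular coordinates on a point cloud are measured with one non-negative weight per edge. For $N$ random points on a $d$-dimensional manifold, Grande and Meil\u{a} showed that density-corrected kernel weights of bandwidth $h$ recover the $L_2$ inner product of smooth $1$-forms when $h\to0$ and $Nh^d/\log N\to\infty$. Their best rate is $(\log N/N)^{2/(d+4)}$.
We determine the accuracy of the best possible weights. Uniformly over forms of class $C^s$, $s\ge2$, it is of exact order $N^{-4s/(d(s+2))}$. For smooth forms this gives $N^{-4/d+\epsilon}$ for every $\epsilon>0$, and no non-negative weights beat $N^{-4/d}$. Consistency on edges of length at most $h$ is possible if and only if $N^2h^d\to\infty$, so the mean degree may stay bounded or even tend to zero.
Our weights are computed from the point cloud by a convex program, need no smoothness of the sampling density, and apply to alpha complexes and nearest-neighbour graphs. We obtain matching upper and lower bounds for $k$-cochains in every degree $1\le k\le d$.
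\end{abstract}

\section{Introduction}
A loop in a data set may have many competing explanations: several torsion angles of a molecule, or several decoders of a neural population, can wind around it. One way to choose between them is to prefer the candidate of least Dirichlet energy. On a point cloud, each candidate is a $1$-cochain, and so this comparison is only as accurate as the inner product placed on cochains.

The usual inner products are \emph{diagonal}: they attach a non-negative weight to each edge. Smoothing a cocycle into a circular coordinate \cite{dSMV} then amounts to solving a graph Laplacian system. For their selection method \textsc{circol}, Grande and Meil\u{a} \cite[Theorem~3.1]{GM} analysed density-corrected kernel weights of bandwidth $h\to0$. They assume a smooth positive density, a complex containing every pair in the support of the kernel, and $Nh^d/\log N\to\infty$. For fixed smooth $1$-forms they bound the error by
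\begin{equation}\label{eq:GM}
O(h^2)+\OP\Bigl(\sqrt{\log N/(Nh^d)}\Bigr).
\end{equation}
They point out that this requires ever larger neighbourhoods, whereas computations favour sparse complexes.

This paper determines how accurate a diagonal inner product can be, and how sparse the complex may be. The answer is governed by a length much smaller than the typical spacing $N^{-1/d}$ of the sample. About $N^2t^d$ pairs of points lie within distance $t$ of each other. Each such pair measures a form with relative error $t^2$, and a small number of well-placed measurements suffices to integrate a smooth function. We show that exploiting these pairs is possible without knowing the manifold or the density, and that no weights do better.

\paragraph{Contributions and outline}
Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds for diagonal inner products on $k$-cochains, with no logarithmic gap. In degree one it compares with \eqref{eq:GM} as follows.
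\begin{center}
\begin{tabular}{lll}
\hline
 & Grande and Meil\u{a} \cite{GM} & this paper\\
\hline
scale & $Nh^d/\log N\to\infty$ & $N^2h^d\to\infty$ (necessary)\\
rate for smooth forms & $(\log N/N)^{2/(d+4)}$ & $N^{-4/d+\epsilon}$ (optimal exponent)\\
uniform rate over $C^s$ & not treated & $N^{-4s/(d(s+2))}$ (optimal order)\\
density & smooth and positive & bounded above and below\\
edges required & all within the kernel support & mutual nearest neighbours\\
input to the weights & geodesic distances & ambient coordinates\\
\hline
\end{tabular}
\end{center}
On a surface, for instance, the exponent rises from $1/3$ to any number below $2$. The gain comes from new weights. The kernel weights themselves satisfy a better bound than \eqref{eq:GM}, but cannot reach these rates (Appendix~\ref{app:kernel}).

Section~\ref{sec:cont} fixes the continuous setting. Section~\ref{sec:disc} defines the weights and states the main theorem. Section~\ref{sec:circ} treats circular coordinates, and Section~\ref{sec:discussion} discusses limitations. The proof of the main theorem is in Appendix~\ref{app:proof}.

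\subsection{Related Work}
The closest works are \cite{GM} and the subsequent paper of Lee and Maggs \cite{LM}. The latter integrates ambient $k$-forms over affine simplices and proves convergence of kernel-weighted inner products, uniformly over $C^2$ balls, at scales where the Vietoris--Rips complex recovers the manifold. We adopt their discretisation in higher degree and their uniform notion of error. Density correction goes back to \cite{CL}, its graph Dirichlet form is analysed in \cite{CW}, and heat-kernel weights in higher degree appear in \cite{LWZ}. All these papers study weights given by a kernel formula. Shaffer et al.\ \cite{SKHT} instead obtain diagonal weights from an optimisation problem, enforcing polynomial reproduction at every node. We impose no condition at individual nodes, and most of them may be left unused.

Several of our tools come from approximation theory. Obtaining positive cubature on scattered nodes by duality is classical; see \cite{MNW}. Cubature with random nodes on a known manifold was treated up to logarithms in \cite{EGO}. Krieg and Sonnleitner \cite{KS} removed the logarithm by adapting to the local size of holes in the sample. We borrow that idea, as well as the standard use of bump functions for lower bounds. In our problem the nodes are simplices, and their number has to be traded against their size. The inequality forcing this trade is in the spirit of Korovkin's test of positive operators on $1,x,x^2$ \cite{Kor}.

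Unusually close pairs of design points are known to speed up variance estimation in regression \cite{SGWH}, and counts of small clusters are a standard topic for random geometric graphs \cite{Pen}. To handle the unknown manifold we use local polynomial fits as in Aamari and Levrard \cite{AL}, glued into a volume estimate as in Divol \cite{Div}. We prove the versions of these tools that we need.

\section{Differential forms on embedded manifolds}\label{sec:cont}
\paragraph{The manifold and the sample}
Let $\M\subset\R^D$ be a smooth compact connected submanifold of dimension $d\ge1$ without boundary, with the induced metric and volume measure $\mu$. The sample $X=\{x_1,\dots,x_N\}$ is i.i.d.\ from $\nu=\pi\mu$, where $\pi$ is measurable and $0<\pi_-\le\pi\le\pi_+<\infty$. We fix integers $1\le k\le d$ and $s\ge2$. Unless stated otherwise, constants $c,C>0$ and those implicit in $O$ and $\asymp$ depend only on $\M,\pi_\pm,k,s$.

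By compactness, geodesic and Euclidean distances on $\M$ are comparable, and a ball of radius $r\le1$ centred on $\M$ has measure $\asymp r^d$. We write $B_\M(z,r)$ for open geodesic balls.

\paragraph{Forms}
Let $\Lambda=\Lambda^k\R^D$, with its standard orthonormal basis $(e_I)$. A $k$-form is a map $\alpha\colon\R^D\to\Lambda$, and $\|\alpha\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$. Polynomials used as test forms are multiplied by a fixed cutoff equal to $1$ near the convex hull of $\M$. If $\Pi_x$ is the orthogonal projection of $\Lambda$ onto $\Lambda^kT_x\M$, the inner product of the restrictions of two forms to $\M$ is
\[
\langle\alpha,\beta\rangle_{L_2(\mu)}=\int_\M\langle\Pi_x\alpha(x),\beta(x)\rangle\,\dd\mu(x).
\]
Every $C^s$ form on $\M$ extends to $\R^D$ with comparable norm, by a tubular neighbourhood and a cutoff.

\paragraph{Formulation as an integration problem}
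For a matrix field $T\colon\R^D\to\operatorname{End}(\Lambda)$, put
\[
V(T)=\int_\M\tr\bigl(\Pi_xT(x)\bigr)\,\dd\mu(x).
\]
Then $\langle\alpha,\beta\rangle_{L_2(\mu)}=V(\beta\alpha^\top)$. Thus one linear functional encodes the whole inner product.

\section{Discrete setting}\label{sec:disc}
Let $\Sc$ be a simplicial complex with vertices in $X$. For an oriented $k$-simplex $\sigma=(y_0,\dots,y_k)$, let $b_\sigma$ be its barycentre, $\ell_\sigma$ its Euclidean diameter, and
\[
\xi_\sigma=\tfrac1{k!}\,(y_1-y_0)\wedge\dots\wedge(y_k-y_0).
\]

\paragraph{From forms to cochains}
We allow either of two discretisations, and all results of this section hold for both.
\begin{enumerate}
\item \emph{Geodesic}, for $k=1$, as in \cite{GM}: $c_\alpha(\sigma)$ is the integral of $\alpha$ along a chosen shortest geodesic from $y_0$ to $y_1$. It depends only on the restriction of $\alpha$ to $\M$.
\item \emph{Affine}, for any $k$, as in \cite{LM}: $c_\alpha(\sigma)=\langle\bar\alpha_\sigma,\xi_\sigma\rangle$, where $\bar\alpha_\sigma$ is the mean of $\alpha$ over the affine simplex, taken in barycentric coordinates.
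\end{enumerate}
In both cases
\begin{equation}\label{eq:onepoint}
|c_\alpha(\sigma)-\langle\alpha(b_\sigma),\xi_\sigma\rangle|\le C\|\alpha\|_{C^2}\,\ell_\sigma^2\,|\xi_\sigma|.
\end{equation}
In the affine case this holds because the linear Taylor term of $\alpha$ at $b_\sigma$ has mean zero. In the geodesic case, let $\gamma\colon[-l/2,l/2]\to\M$ be the unit-speed geodesic, so that $l\asymp\ell_\sigma=|\xi_\sigma|$. The midpoint rule gives $c_\alpha(\sigma)=l\langle\alpha(\gamma(0)),\dot\gamma(0)\rangle+O(l^3\|\alpha\|_{C^2})$. Moreover $\xi_\sigma=l\dot\gamma(0)+O(l^3)$ and $b_\sigma=\gamma(0)+O(l^2)$, and \eqref{eq:onepoint} follows.

\paragraph{Diagonal inner products and their error}
\emph{Weights} are numbers $w_\sigma\ge0$, one for each $k$-simplex of $\Sc$. They define
\[
\langle c,c'\rangle_w=\sum_\sigma w_\sigma c(\sigma)c'(\sigma),
\qquad
\Err_s(w)=\sup_{\|\alpha\|_{C^s},\|\beta\|_{C^s}\le1}\bigl|\langle c_\alpha,c_\beta\rangle_w-\langle\alpha,\beta\rangle_{L_2(\mu)}\bigr|.
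\]
As in \cite{GM}, weights may vanish. Adding $N^{-k-5}$ to each of them gives a positive definite product and changes $\Err_s$ by $O(N^{-4})$, which affects none of our rates. For a finite family $\F$ of pairs of forms, $\Err_\F(w)$ denotes the largest error on a pair in $\F$.

\paragraph{Splitting the error}
Call $v_\sigma=w_\sigma|\xi_\sigma|^2$ the mass of $\sigma$, and put $V_w(T)=\sum_\sigma w_\sigma\langle T(b_\sigma)\xi_\sigma,\xi_\sigma\rangle$. The \emph{spread} and the \emph{cubature error} of $w$ are
\[
\spr(w)=\sum_\sigma v_\sigma\ell_\sigma^2,
\qquad
\cub_s(w)=\sup_{\|T\|_{C^s}\le1}|V_w(T)-V(T)|.
\]
For non-negative weights these two sources of error can never cancel.

\begin{proposition}[Error splitting]\label{prop:split}
For every finite $X\subset\M$, every complex and all weights,
\begin{equation}\label{eq:split}
\Err_s(w)\asymp\spr(w)+\cub_s(w).
\end{equation}
Moreover, there is a finite family $\F$ of pairs of smooth forms, depending only on $\M$ and $k$, such that
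\begin{equation}\label{eq:finite}
\spr(w)+\Bigl|\sum_\sigma v_\sigma-\tbinom dk\mu(\M)\Bigr|\le C\,\Err_\F(w).
\end{equation}
\end{proposition}
\begin{proof}
We first prove \eqref{eq:finite}, taking for $\F$ the pairs that occur in the argument. Summing over the pairs $(e_I,e_I)$ gives $\sum_\sigma v_\sigma$ on the discrete side and $\binom dk\mu(\M)$ on the continuous side. This bounds the second term.

Let $f$ be a coordinate function of $\R^D$. For $k=1$, the identity $4(a^3-b^3)(a-b)-3(a^2-b^2)^2=(a-b)^4$ gives, in either discretisation,
\[
4\langle c_{\dd(f^3)},c_{\dd f}\rangle_w-3\langle c_{\dd(f^2)},c_{\dd(f^2)}\rangle_w=\sum_\sigma w_\sigma\bigl(f(y_1)-f(y_0)\bigr)^4.
\]
The same combination of continuous inner products is zero by the chain rule. Summed over the $D$ coordinates, the right side is at least $\spr(w)/D$. For $k\ge2$ we use
\[
\sum_I\bigl(\langle c_{f^2e_I},c_{e_I}\rangle_w-\langle c_{fe_I},c_{fe_I}\rangle_w\bigr)=\sum_\sigma v_\sigma\Var_\sigma(f),
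\]
where $\Var_\sigma$ is the variance over the simplex. The continuous counterpart is again zero, while
\[
\sum_f\Var_\sigma(f)=\frac{\sum_{i=0}^k|y_i-b_\sigma|^2}{(k+1)(k+2)}\ge\frac{\ell_\sigma^2}{2(k+1)(k+2)}.
\]
This proves \eqref{eq:finite}, and in particular $\spr(w)\le C\Err_s(w)$.

By \eqref{eq:onepoint},
\[
|\langle c_\alpha,c_\beta\rangle_w-V_w(\beta\alpha^\top)|\le C\|\alpha\|_{C^2}\|\beta\|_{C^2}\spr(w).
\]
Hence $\Err_s\le C(\spr+\cub_s)$. Every field can be written as $T=\sum_I(Te_I)e_I^\top$, so the same estimate gives $\cub_s\le C(\Err_s+\spr)\le C\Err_s$.
\end{proof}

\paragraph{Choosing the weights}
The only unknown on the right of \eqref{eq:split} is $V$. Lemma~\ref{lem:geometry} constructs from $X$ an estimate $\widehat V$, a finite linear combination of point values of $T$, that is accurate to $O(N^{-4})$. It evaluates $T$ away from the sample, so it is not itself an inner product on cochains. We use it as the target in Algorithm~\ref{alg}, which has no bandwidth parameter and never sees the forms.

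\begin{algorithm}[ht]
\caption{Optimal diagonal weights}\label{alg}
\begin{algorithmic}[1]
\Require Point cloud $X\subset\R^D$; complex $\Sc$; integers $d,k,s$
\State Compute $b_\sigma,\ell_\sigma,\xi_\sigma$ for all $k$-simplices, and fix $w_\sigma=0$ where $\xi_\sigma=0$
\State Build $\widehat V$ from local polynomial fits (Appendix~\ref{app:proof}, Step 4)
\State \Return the minimiser $\widehat w\ge0$ of least Euclidean norm of
\[
\widehat J(w)=\spr(w)+\sup_{\|T\|_{C^s}\le1}|V_w(T)-\widehat V(T)|
\]
\end{algorithmic}
\end{algorithm}

The function $\widehat J$ is convex, continuous and coercive in the free variables, so $\widehat w$ is well defined. We need the complex to contain only the following simplices.

\begin{definition}[Isolated simplex]
A set of $k+1$ affinely independent sample points is \emph{$h$-isolated} if the smallest sphere through them has radius $R<h/2$ and the concentric closed ball of radius $3R$ contains no other sample point.
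\end{definition}
Such a simplex lies in the Vietoris--Rips complex at scale $h$ and in the \v{C}ech and alpha complexes of radius $h/2$. Its vertices are each other's $k$ nearest neighbours. In particular, isolated edges are pairwise disjoint and lie in every nearest-neighbour graph.

\begin{theorem}[Optimal rate of the cochain inner product]\label{thm:main}
Let $h=h_N>0$ be any sequence, and set
\[
t_N=N^{-\frac{(k+1)s}{d(ks+2)}},
\qquad
\varrho_N=t_N^2+\bigl(1+N^{k+1}h^{kd}\bigr)^{-s/d}.
\]
\begin{enumerate}[(i)]
\item If $\Sc$ contains every $h$-isolated $k$-simplex, then $\Err_s(\widehat w)=\OP(\varrho_N)$. In particular, if also $h\ge t_N$, then
\[
\Err_s(\widehat w)=\OP\Bigl(N^{-\frac{2(k+1)s}{d(ks+2)}}\Bigr).
\]
\item For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds with probability at least $1-\delta$. All weights on all complexes on $X$ satisfy $\Err_s(w)\ge c_\delta t_N^2$. All weights supported on simplices of diameter at most $h$ satisfy $\Err_s(w)\ge c_\delta\varrho_N$.
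\item With probability tending to one, $\Err_s(\widehat w)\le C\inf_w\Err_s(w)$ simultaneously for all complexes $\Sc$ on $X$, the infimum being over the weights on $\Sc$.
\end{enumerate}
\end{theorem}

The lower bounds apply even to weights chosen with knowledge of $\M$ and $\pi$. In the formulation of \cite{GM}, with fixed smooth $1$-forms, we obtain the following.

\begin{corollary}[Fixed smooth $1$-forms]\label{cor:smooth}
Let $k=1$, and let $\Sc$ contain every $h$-isolated edge.
\begin{enumerate}[(a)]
\item If $N^2h^d\to\infty$, then $\langle c_\alpha,c_\beta\rangle_{\widehat w}\to\langle\alpha,\beta\rangle_{L_2(\mu)}$ in probability for all smooth $\alpha,\beta$. Otherwise no weights supported on edges of length at most $h$ have this property.
\item If $\epsilon>0$, $s+2\ge8/(d\epsilon)$ and $h\ge N^{-2/d+\epsilon/2}$, then for all smooth $\alpha,\beta$,
\[
\langle c_\alpha,c_\beta\rangle_{\widehat w}=\langle\alpha,\beta\rangle_{L_2(\mu)}+\OP\bigl(N^{-4/d+\epsilon}\bigr).
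\]
\item With probability at least $1-\delta$, all weights on all complexes satisfy $\Err_\F(w)\ge c_\delta N^{-4/d}$, where $\F$ is the fixed family of Proposition~\ref{prop:split}.
\end{enumerate}
\end{corollary}

Here is the idea of the proof. For $t\le N^{-1/d}$ there are about $n=N^{k+1}t^{kd}$ isolated simplices of size $t$. On a typical ball of radius comparable to $n^{-1/d}$ they occur in enough positions and shapes to carry a positive cubature rule of order $s$. This yields spread $t^2$ and cubature error $n^{-s/d}$, and $t=t_N$ balances the two. Conversely, weights of spread much less than $t^2$ keep almost all their mass on about $n$ simplices. They therefore miss a function of height $n^{-s/d}$ supported between these simplices.

\paragraph{Solving the optimisation problem}
The proof uses only that $\widehat w$ minimises $\widehat J$ up to a constant factor, and this can be achieved by linear programming. The functional $V_w-\widehat V$ evaluates $T$ on a finite set $P$ of size polynomial in $N$. Consider families $(T_y)_{y\in P}$ of matrix polynomials of degree less than $s$ whose entries satisfy
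\[
|\partial^aT_y(y)|\le1,\qquad|\partial^a(T_y-T_{y'})(y)|\le|y-y'|^{s-|a|}\qquad(|a|<s,\ y,y'\in P).
\]
Whitney's extension theorem \cite[Chapter~VI]{Stein} states that such a family consists of the Taylor polynomials of a field of $C^{s-1,1}$ norm at most $C$. Conversely, the Taylor polynomials of a field of small enough $C^s$ norm satisfy these constraints. After mollification, the supremum in $\widehat J$ is thus within a constant factor of the value of a linear program. Dualising it and minimising jointly over $w$ gives one linear program, of size polynomial in $N$ for fixed $D,k,s$.

\section{Consequences for circular coordinates}\label{sec:circ}
In this section $k=1$, cochains are geodesic integrals, and $d_0$ is the coboundary on vertex functions.

\paragraph{Selecting from a dictionary}
The method of \cite{GM} projects each candidate cochain onto the harmonic representatives of some linearly independent classes, and then picks a cheapest basis among the candidates. Suppose the candidates are cocycles with classes in the span of the chosen ones. Harmonic representatives are orthogonal to coboundaries, so the projection coefficients are the coordinates of these classes for any positive weights. The weights then affect the selection only through the costs.

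Let the candidates $g_j\colon\M\to\R/\mathbb Z$ have angular forms $\omega_j$ of $C^s$ norm at most $K$. If all edges are shorter than $c/K$, the angular differences of $g_j$ equal $c_{\omega_j}$. Every cost is then within $CK^2\Err_s(w)$ of the true Dirichlet energy. A cheapest basis with $b$ elements therefore has true energy within $2bCK^2\Err_s(w)$ of the best basis, however large the dictionary is.

\paragraph{Harmonic representatives}
Weights carried by a few edges cannot smooth a cocycle on their own. Adding a tiny multiple of ordinary weights repairs this. The \emph{energy} of the smoothed cocycle, on the other hand, is lost for all weights that are polynomially more accurate than $N^{-2/d}$.

\begin{proposition}\label{prop:harm}
Let $\omega$ be a smooth closed $1$-form on $\M$. Constants may depend on $\omega$.
\begin{enumerate}[(i)]
\item Let $w=w^1+\theta w^0$, where $\theta>0$, $w^0$ are any weights, and $w^1$ are weights supported on pairwise disjoint edges of length at most $t$. Let $a$ and $a^0$ minimise $\|\cdot\|_w$ and $\|\cdot\|_{w^0}$ over $c_\omega+\operatorname{im}d_0$. Then
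\[
\|a-c_\omega\|_{w^0}\le2\|a^0-c_\omega\|_{w^0}+Ct\Bigl(\sum_ew^0_e\Bigr)^{1/2}.
\]
\item If weights $w$ satisfy $\Err_\F(w)=\OP(N^{-2/d-\epsilon})$ for some $\epsilon>0$, then $\min_f\|c_\omega-d_0f\|_w\to0$ in probability.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Orient each edge in the support of $w^1$ as $(x,y)$ and set $f(y)=c_\omega(x,y)$. Set $f=0$ at all other vertices. Then $c'=c_\omega-d_0f$ vanishes on that support, and $|c'-c_\omega|\le Ct$ on every edge. Hence
\[
\theta\|a\|_{w^0}^2\le\|a\|_w^2\le\|c'\|_w^2=\theta\|c'\|_{w^0}^2.
\]
Since $a^0$ is $w^0$-orthogonal to $\operatorname{im}d_0$, Pythagoras' theorem gives $\|a-a^0\|_{w^0}\le\|c'-a^0\|_{w^0}$. The triangle inequality finishes the proof.

(ii) Join sample points at distance at most $t=N^{-1/d-\epsilon/4}$. A component with at least $K$ vertices contains $K$ points within $Kt$ of one of them. This has probability at most $C_KN(Nt^d)^{K-1}$, which tends to zero for a large fixed $K$. Otherwise each component lies in a convex geodesic ball of radius $CKt$. On each component let $f$ be the restriction of a primitive of $\omega$ that vanishes at the centre of this ball. Then $c_\omega-d_0f$ vanishes on edges with $\ell_e\le t$ and is at most $C_K\ell_e$ in absolute value on the others. By \eqref{eq:finite}, its squared norm is at most $C_K\spr(w)/t^2=\OP(N^{-\epsilon/2})$.
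\end{proof}

For example, let $w^0$ be weights on the Vietoris--Rips complex at scale $h$, with $Nh^d\to\infty$ and $\sum_ew^0_e=\OP(h^{-2})$, the normalisation of kernel weights. Let $w^1$ be the output of Algorithm~\ref{alg} on the graph of $N^{-1/d}$-isolated edges, and take $\theta=N^{-4}$. Then $w$ has the optimal error $\OP(t_N^2)$, and the last term in (i) is $\OP((Nh^d)^{-1/d})$. So the harmonic representatives for $w$ converge in $\|\cdot\|_{w^0}$ whenever those for $w^0$ do. See \cite[Corollary~1.3]{LM} for a result of the latter kind.

\section{Discussion}\label{sec:discussion}
\paragraph{Summary}
The error of a diagonal inner product is equivalent to the sum of its spread and a cubature error. Minimising an estimate of this sum gives weights that are optimal up to a constant on every complex. On random samples this identifies the optimal rate in every degree, and the threshold $N^{k+1}h^{kd}\to\infty$ for consistency.

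\paragraph{Limitations}
The results are asymptotic. The constants and the linear program are large, and we report no experiments. We assume noiseless data on a smooth isometrically embedded manifold of known dimension, and very short edges will be sensitive to noise. The lower bounds concern diagonal non-negative weights, and for $k\ge2$ the affine discretisation of ambient forms. For fixed smooth forms a factor $N^\epsilon$ separates our bounds. By Proposition~\ref{prop:harm}(ii), energies of discrete harmonic representatives must be measured with other weights when $s>2$.

\paragraph{Future work}
It would be useful to know the optimal rate under noise of a given size, and for forms with fewer than two derivatives, where \eqref{eq:onepoint} fails.

\appendix
\section{Proof of the optimal rate}\label{app:proof}
Steps 1--3 show that good weights exist, Step 4 estimates $V$, and Step 5 gives the lower bound. For the upper bound we may assume that $N$ is large.

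Fix $\rho_0\in(0,1]$ so small that, for every $z\in\M$:
\begin{itemize}
\item $4\rho_0$ is less than the injectivity radius;
\item on the ball of radius $4\rho_0$, the map $\exp_z$ is $2$-bi-Lipschitz into $\R^D$ and has Jacobian in $[1/2,2]$;
\item the closed Euclidean ball of radius $4\rho_0$ about $z$ has $\nu$-measure at most $1/4$.
\end{itemize}
Given $z$, identify $T_z\M$ with $\R^d$ by an orthonormal basis. Parallel transport along radial geodesics gives isometries $O_x\colon\R^d\to T_x\M$ for $x\in B_\M(z,4\rho_0)$. Their derivatives in $x$ are bounded uniformly in $z$.

Let $B_r$ be the closed ball of radius $r$ about $0$ in $\R^d$, and put $Y=B_3\times B_1^k$. For $0<t\le\rho\le\rho_0$, a point $(\zeta,\eta)=(\zeta,\eta_1,\dots,\eta_k)\in Y$ describes the position and shape of the tuple
\begin{equation}\label{eq:tuple}
\Sigma(\zeta,\eta)=(y_0,\dots,y_k),\qquad y_0=\exp_z(\rho\zeta),\quad y_i=\exp_{y_0}(tO_{y_0}\eta_i).
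\end{equation}
The map $\Sigma$ is injective. Its tuples $\sigma$ satisfy $\ell_\sigma\le2t$ and $|\xi_\sigma|\le t^k$.

\paragraph{Step 1: Build positive weights on one cell}
Let $\mathcal P$ be the space of polynomials on $Y$ of degree at most $s+2k$. A subset of $Y$ is \emph{$\delta_0$-dense} if every point of $Y$ is within $\delta_0$ of it.

\begin{lemma}[Positive cubature]\label{lem:cub}
There is $\delta_0=\delta_0(d,k,s)>0$ with the following property. Let $\lambda$ be the product of the uniform probability measure in $\eta\in B_1^k$ with a measure in $\zeta\in B_3$ whose density is at most $2$ everywhere and at least $1/2$ on $B_1$. For every finite $\delta_0$-dense set $Z\subset Y$ there are numbers $a_u\ge0$ with
\[
\sum_{u\in Z}a_up(u)=\int p\,\dd\lambda\qquad\text{for all }p\in\mathcal P.
\]
\end{lemma}
\begin{proof}
By Farkas' lemma, it suffices to show that $\int p\,\dd\lambda\ge0$ whenever $p\in\mathcal P$ is non-negative on $Z$. Normalise $\max_Y|p|=1$. By equivalence of norms on $\mathcal P$, the polynomial $p$ is $C$-Lipschitz on $Y$ and $\int|p|\,\dd\lambda\ge c$. Thus $p\ge-C\delta_0$, and so $p\ge|p|-2C\delta_0$ on $Y$. Since $\lambda(Y)$ is bounded, the integral is positive for small $\delta_0$.
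\end{proof}

Given $t$ and $h$, let $Z(z,\rho)$ be the finite set of $u\in Y$ for which $\Sigma(u)$ lists the vertices of an $h$-isolated simplex. We call $(z,\rho)$ \emph{rich} if $Z(z,\rho)$ is $\delta_0$-dense.

\begin{lemma}[Local weights]\label{lem:local}
Let $(z,\rho)$ be rich, and let $U$ be a Borel set with $B_\M(z,\rho)\subset U\subset B_\M(z,3\rho)$. There are weights $w$ on $h$-isolated simplices such that $\spr(w)\le Ct^2\mu(U)$ and, whenever $\|T\|_{C^s}\le1$,
\[
\Bigl|V_w(T)-\int_U\tr(\Pi_xT(x))\,\dd\mu(x)\Bigr|\le C(t^2+\rho^s)\mu(U).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\Sigma(\zeta,\eta)$ and $x=y_0$. With $\mathrm{II}$ the second fundamental form,
\[
y_i-x=tO_x\eta_i+\tfrac12t^2\,\mathrm{II}_x(O_x\eta_i,O_x\eta_i)+O(t^3).
\]
Consequently $t^{-k}\xi_\sigma=\xi_0+t\xi_1+O(t^2)$ and $b_\sigma=x+tb_1+O(t^2)$. Here
\[
\xi_0=\tfrac1{k!}\,O_x\eta_1\wedge\dots\wedge O_x\eta_k,
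\]
and $\xi_1,b_1$ are homogeneous polynomials in $\eta$ of degrees $k+1$ and $1$, with coefficients smooth in $x$. As $s\ge2$, it follows that
\begin{equation}\label{eq:expand}
t^{-2k}\langle T(b_\sigma)\xi_\sigma,\xi_\sigma\rangle=F_0(x,\eta)+tF_1(x,\eta)+O(t^2),
\end{equation}
where, with $T$ and its derivative evaluated at $x$,
\[
F_0=\langle T\xi_0,\xi_0\rangle,\qquad
F_1=\langle(\nabla_{b_1}T)\xi_0,\xi_0\rangle+\langle T\xi_1,\xi_0\rangle+\langle T\xi_0,\xi_1\rangle.
\]
These are homogeneous polynomials in $\eta$ of degrees $2k$ and $2k+1$. Their coefficients are bounded in $C^s$ and $C^{s-1}$, respectively, as functions of $x$.

Now average over uniform $\eta\in B_1^k$. The odd polynomial $F_1$ has mean zero. The vectors $\eta_i$ are independent and centred, with covariance $(d+2)^{-1}\mathrm{Id}$. Expanding determinants shows that distinct $k\times k$ minors of $(\eta_1,\dots,\eta_k)$ are orthogonal, each with second moment $k!(d+2)^{-k}$. Hence $F_0$ has mean $\gamma_0\tr(\Pi_xT(x))$, where $\gamma_0=1/(k!(d+2)^k)$.

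Apply Lemma~\ref{lem:cub} to $Z(z,\rho)$, using as the measure in $\zeta$ the image of $\rho^{-d}\mu|_U$ under $x\mapsto\exp_z^{-1}(x)/\rho$. The resulting numbers satisfy $\rho^d\sum_ua_u=\mu(U)$. Define
\[
w_\sigma=\gamma_0^{-1}t^{-2k}\rho^d\sum_{u:\ \Sigma(u)\text{ lists }\sigma}a_u.
\]
These weights do not depend on $T$. The bound on the spread follows from $|\xi_\sigma|\le t^k$ and $\ell_\sigma\le2t$.

Put $F(\zeta,\eta)=(F_0+tF_1)(\exp_z(\rho\zeta),\eta)$. Taylor expansion in $\zeta$, to degree $s-1$ for $F_0$ and $s-2$ for $F_1$, gives $p\in\mathcal P$ with $|F-p|\le C(\rho^s+t\rho^{s-1})\le C\rho^s$ on $Y$. By \eqref{eq:expand}, positivity of the rule, and its exactness on $p$,
\[
V_w(T)=\gamma_0^{-1}\rho^d\int F\,\dd\lambda+O\bigl((t^2+\rho^s)\mu(U)\bigr).
\]
By the averages computed above, the first term equals $\int_U\tr(\Pi_xT(x))\,\dd\mu(x)$.
\end{proof}

\paragraph{Step 2: Find isolated simplices of every position and shape}
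From now on write $n=N^{k+1}t^{kd}$.

\begin{lemma}[Most balls are rich]\label{lem:rich}
There is $c_1\in(0,1)$ such that, if $t\le c_1\min\{h,N^{-1/d}\}$ and $t/c_1\le\rho\le\rho_0$, then for every $z\in\M$,
\[
\mathbb P\bigl((z,\rho)\text{ is not rich}\bigr)\le C\exp(-cn\rho^d).
\]
\end{lemma}
\begin{proof}
Choose a finite $\delta_0/2$-dense set of interior points $(\zeta^*,\eta^*)$ of $Y$ with $\eta_1^*,\dots,\eta_k^*$ linearly independent. This is possible because $k\le d$. Around each, consider the box
\[
|\zeta-\zeta^*|\le2\theta,\qquad|\eta_i-\eta_i^*|\le\theta\quad(1\le i\le k).
\]
Fix $\theta>0$ so small that each box lies in $Y$, lies within $\delta_0/2$ of its centre, and contains only linearly independent $\eta$. The number of boxes is a constant, so it suffices to bound the probability that one given box misses $Z(z,\rho)$.

We have $(y_i-y_0)/t=O_{y_0}\eta_i+O(t)$. By compactness of the boxes there is a constant $L\ge1$ such that, for small $t$, their tuples are affinely independent with circumradius at most $Lt$. We choose $c_1$ small in terms of $\theta$ and $L$; in particular $c_1\le\theta$ and $5Lc_1\le1$. Then $2Lt<h$. So such a tuple of sample points is $h$-isolated as soon as no other sample point lies within $4Lt$ of $y_0$.

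Pick $\zeta_1,\dots,\zeta_J$ within $\theta$ of $\zeta^*$, at mutual distances at least $21Lt/\rho$, with $J\ge c(\rho/t)^d$. Let $W_j$ be the part of $\M$ within Euclidean distance $5Lt$ of $\exp_z(\rho\zeta_j)$. These sets are disjoint. They lie within $4\rho_0$ of $z$, so their union has $\nu$-measure at most $1/4$. Let
\[
G_j=\bigl\{\Sigma(\zeta,\eta):|\zeta-\zeta_j|\le t/(2\rho),\ |\eta_i-\eta_i^*|\le\theta\text{ for all }i\bigr\}\subset W_j^{k+1}.
\]
The Jacobian bounds and $\pi\ge\pi_-$ give $\nu^{\otimes(k+1)}(G_j)\ge ct^{d(k+1)}$. Say that $j$ \emph{succeeds} if $W_j$ contains exactly $k+1$ sample points and they form, in some order, a tuple in $G_j$. In that case $y_0$ is within $t$ of the centre of $W_j$. The tuple is therefore $h$-isolated, and the box meets $Z(z,\rho)$.

Reveal the sample points in $W_1,W_2,\dots$ in turn. Given the first $j-1$ stages, the remaining $N'$ points are i.i.d.\ from $\nu$ conditioned to avoid $W_1\cup\dots\cup W_{j-1}$. On $W_j$ this law lies between $\nu$ and $\frac43\nu$. If $N'\ge N/2$, the conditional probability that $j$ succeeds is thus at least
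\[
\binom{N'}{k+1}\,ct^{d(k+1)}\,(1-Ct^d)^N\ge c'(Nt^d)^{k+1}=:p_0,
\]
where we used $CNt^d\le Cc_1^d\le1/2$. By induction on $j$, the probability that no $j$ succeeds and at most $N/2$ points fall in $\bigcup_jW_j$ is at most $(1-p_0)^J\le\exp(-cn\rho^d)$. By Hoeffding's inequality, more than $N/2$ points fall there with probability at most $e^{-N/8}$. Since $n\rho^d\le N$, the lemma follows.
\end{proof}

\paragraph{Step 3: Cover the manifold by rich cells}
A common radius for all cells would cost a logarithm, so we let the radius vary.

\begin{proposition}[Existence of good weights]\label{prop:exist}
The infimum of $\spr(w)+\cub_s(w)$ over weights supported on $h$-isolated simplices is $\OP(\varrho_N)$.
\end{proposition}
\begin{proof}
Denote the infimum by $J^*$. The choice $w=0$ shows that $J^*\le C$ always. Since $s\ge2$, we have $t_N\le N^{-1/d}$. Set $t=c_1\min\{h,t_N\}$ and $r=n^{-1/d}$. Then $r=t(Nt^d)^{-(k+1)/d}\ge t/c_1$. The definition of $t_N$ says that
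\begin{equation}\label{eq:balance}
(N^{k+1}t_N^{kd})^{-s/d}=t_N^2,
\end{equation}
and therefore $\min\{1,t^2+r^s\}\le C\varrho_N$. It remains to show $J^*=\OP(t^2+r^s)$. This is clear when $r>\rho_0$, so assume $r\le\rho_0$.

Fix a maximal $r$-separated set $\mathcal N\subset\M$ for the geodesic distance. It has at most $Cr^{-d}$ points, and the balls $B_\M(z,r)$, $z\in\mathcal N$, cover $\M$. For $z\in\mathcal N$, let $\rho(z)$ be the first radius $\rho$ among $r,2r,4r,\dots$ such that $\rho>\rho_0$ or $(z,\rho)$ is rich. Lemma~\ref{lem:rich} gives $\mathbb P(\rho(z)=2^jr)\le C\exp(-c2^{(j-1)d})$ for $j\ge1$. Hence
\[
\Xi=\sum_{z\in\mathcal N}\rho(z)^{s+d}\qquad\text{satisfies}\qquad\E\,\Xi\le Cr^s.
\]
By Markov's inequality, it suffices to prove $J^*\le C(t^2+\Xi)$.

If some $\rho(z)$ exceeds $\rho_0$, this follows from $J^*\le C$. Otherwise, go through $\mathcal N$ in order of decreasing $\rho(z)$, and keep $z$ if $B_\M(z,\rho(z))$ misses all balls kept so far. Each discarded ball meets a kept ball that is at least as large. So the kept balls are disjoint and their triples cover $\M$. Assign each kept ball to its centre, and every other point of $\M$ to the first centre whose tripled ball contains it. This partitions $\M$ into Borel sets with
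\[
B_\M(z,\rho(z))\subset U_z\subset B_\M(z,3\rho(z)).
\]
Adding the weights of Lemma~\ref{lem:local} over these cells gives
\[
J^*\le C\sum_{z\text{ kept}}\bigl(t^2+\rho(z)^s\bigr)\mu(U_z)\le C(t^2+\Xi).\qedhere
\]
\end{proof}

\paragraph{Step 4: Estimate the geometry}
Because $\M$ is smooth, a crude fit of high degree is accurate enough.

\begin{lemma}[Estimating $V$]\label{lem:geometry}
From $X,d,k$ one can compute a linear functional $\widehat V$, involving the values of $T$ at polynomially many points, such that with probability tending to one
\[
|\widehat V(T)-V(T)|\le CN^{-4}\|T\|_{C^1}\qquad\text{for all }T.
\]
\end{lemma}
\begin{proof}
Put $\tau=N^{-1/(2d)}$ and $m=13d$. By a union bound over a net, every point of $\M$ is within $\tau^{3/2}$ of $X$, except on an event of probability at most $CN\exp(-cN^{1/4})$. We work outside this event. If the construction below is undefined for a sample, we set $\widehat V=0$.

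\emph{Planes.} Let $X_i=\{x_j-x_i:|x_j-x_i|\le\tau\}$. Choose $d$ vectors from $X_i$ successively, each as far as possible from the span of its predecessors, and let $H_i$ be their span. At each stage some unit vector $e\in T_{x_i}\M$ is orthogonal to the predecessors. A sample point close to $\exp_{x_i}(\tau e/2)$ shows that the distance achieved is at least $\tau/3$. After division by $\tau$, the chosen vectors are thus uniformly linearly independent and within $C\tau$ of $T_{x_i}\M$. So $H_i$ makes an angle $O(\tau)$ with $T_{x_i}\M$.

It follows that the part of $\M$ within $\tau$ of $x_i$ is covered by a graph parametrisation $u\mapsto x_i+u+f_i(u)\in\M$, where $u\in H_i$, $|u|\le\tau$, and $f_i$ takes values in $H_i^\perp$. Here $f_i(0)=0$, $|\nabla f_i|\le C\tau$, and the derivatives of $f_i$ of each order are bounded uniformly in $i$.

\emph{Polynomials.} The points of $X_i$ give the values of $f_i$ at their projections to $H_i$, which we call nodes. Every $u$ with $|u|\le\tau/2$ is within $\tau^{3/2}$ of a node. Let $p_i$ be the least-squares fit of degree at most $m$ to these values, and let $q$ be $p_i$ minus the Taylor polynomial of $f_i$ of degree $m$ at $0$. The Taylor polynomial has residuals $O(\tau^{m+1})$, so $|q|\le C\sqrt N\tau^{m+1}$ at the nodes. Equivalence of norms and scaling give
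\[
\sup_{|u|\le\tau}\bigl(|q|+\tau|\nabla q|\bigr)\le C\sup_{|u|\le\tau/2}|q|\le C\sqrt N\tau^{m+1}+C\tau^{3/2}\sup_{|u|\le\tau}|\nabla q|.
\]
For large $N$ the last term is absorbed on the left. Thus $\|p_i-f_i\|_{C^1}\le C\sqrt N\tau^m=CN^{-6}$ on $\{|u|\le\tau\}$.

\emph{Gluing.} Let $\chi_i^0(y)=(2-2|y-x_i|/\tau)_+$ and $\chi_i=\chi_i^0/\max\{1,\sum_j\chi_j^0\}$. The functions $\chi_i$ take values in $[0,1]$, are $(CN/\tau)$-Lipschitz on $\R^D$, and sum to $1$ on $\M$. Hence
\[
V(T)=\sum_i\int_{|u|\le\tau}\chi_i(y)\tr\bigl(\Pi_yT(y)\bigr)\sqrt{\det(\mathrm{Id}+\nabla f_i^\top\nabla f_i)}\;\dd u,\qquad y=x_i+u+f_i(u),
\]
where $\Pi_y$ is a smooth function of $\nabla f_i(u)$. For $\|T\|_{C^1}\le1$, the integrand is a $(CN/\tau)$-Lipschitz function of $(u,f_i(u),\nabla f_i(u))$, and it vanishes for $|u|=\tau$. Define $\widehat V$ by first replacing each integral by its Riemann sum on a grid of mesh $N^{-6}$, and then replacing $f_i$ by $p_i$. Each replacement changes the total by at most $N\cdot C\tau^d\cdot(N/\tau)\cdot N^{-6}\le CN^{-4}$.
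\end{proof}

\paragraph{Step 5: Bound the error of arbitrary weights from below}

\begin{lemma}[Few small simplices]\label{lem:lower}
Let $t>0$, and suppose that at most $K$ simplices with $w_\sigma>0$ have diameter at most $t$, where $K\ge0$ is an integer. Then
\[
\Err_s(w)\ge c\min\{t^2,(1+K)^{-s/d}\}.
\]
\end{lemma}
\begin{proof}
Let $r=c_0(1+K)^{-1/d}$. For a small constant $c_0\le1$, there are $2(1+K)$ disjoint open Euclidean balls of radius $r$ centred on $\M$. Choose $1+K$ of them that contain no barycentre of the small simplices, and let $Z$ be the set of their centres. Fix a smooth $\psi\colon\R^D\to[0,1]$ supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. The function
\[
\phi(y)=r^s\sum_{z\in Z}\psi\bigl((y-z)/r\bigr)
\]
satisfies $\|\phi\|_{C^s}\le C$, $0\le\phi\le r^s$ and $\int\phi\,\dd\mu\ge cr^s$. With $T=\phi\,\mathrm{Id}$ we get
\[
cr^s\le V(T)\le\sum_{\ell_\sigma>t}v_\sigma\phi(b_\sigma)+C\cub_s(w)\le r^st^{-2}\spr(w)+C\cub_s(w).
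\]
So $\spr(w)\ge c't^2$ or $\cub_s(w)\ge c'r^s$, and \eqref{eq:split} concludes the proof.
\end{proof}

\paragraph{Rate guarantee}
Let $K(t)$ be the number of $(k+1)$-element subsets of $X$ of diameter at most $t$. Conditioning on one point of the subset gives
\begin{equation}\label{eq:count}
\E K(t)\le CN^{k+1}t^{kd}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:geometry}, $\widehat J$ differs from $\spr+\cub_s$ by at most $CN^{-4}$, for all weights on all complexes. Proposition~\ref{prop:split} and the minimality of $\widehat w$ then give
\begin{equation}\label{eq:oracle}
\Err_s(\widehat w)\le C\inf_w\bigl(\spr(w)+\cub_s(w)\bigr)+CN^{-4}\le C'\inf_w\Err_s(w)+CN^{-4}.
\end{equation}
Also $N^{-4}=o(t_N^2)$, because $2(k+1)s/(d(ks+2))<2(k+1)/(kd)\le4$.

Part (i) follows from \eqref{eq:oracle} and Proposition~\ref{prop:exist}. For its last assertion, \eqref{eq:balance} gives $\varrho_N\le2t_N^2$ when $h\ge t_N$.

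For (ii), by \eqref{eq:count}, \eqref{eq:balance} and Markov's inequality, with probability at least $1-\delta$ we have both
\[
K(t_N)\le C\delta^{-1}t_N^{-2d/s}\qquad\text{and}\qquad K(h)\le C\delta^{-1}N^{k+1}h^{kd}.
\]
Lemma~\ref{lem:lower} with $t=t_N$ and $K=K(t_N)$ gives $\Err_s(w)\ge c_\delta t_N^2$ for all weights. If $w$ is supported on simplices of diameter at most $h$, the lemma also applies with $t=1$ and $K=K(h)$. This gives $\Err_s(w)\ge c_\delta(1+N^{k+1}h^{kd})^{-s/d}$, and averaging the two bounds proves (ii).

By (ii) and $N^{-4}=o(t_N^2)$, with probability tending to one all weights satisfy $\Err_s(w)\ge N^{-4}$. So \eqref{eq:oracle} implies (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(a) If $N^2h^d\to\infty$, then $\varrho_N\to0$. Otherwise $N^2h^d$ is bounded along a subsequence. By \eqref{eq:count} there is then an integer $R$ such that $K(h)<R$ with probability at least $1/2$ along this subsequence. Take $R$ smooth forms that are orthonormal in $L_2(\mu)$. Their discrete Gram matrix is singular whenever $K(h)<R$, so it cannot converge in probability to the identity.

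(b) Here $t_N=N^{-2/d+4/(d(s+2))}\le N^{-2/d+\epsilon/2}\le h$, and Theorem~\ref{thm:main}(i) applies.

(c) By \eqref{eq:count}, with probability at least $1-\delta$ all pairs of sample points are at distance at least $c_\delta N^{-2/d}$. If $\sum_\sigma v_\sigma\ge d\,\mu(\M)/2$, the spread is then at least a constant times $c_\delta^2N^{-4/d}$. Otherwise the second term in \eqref{eq:finite} is at least $d\,\mu(\M)/2$. In both cases \eqref{eq:finite} gives the claim.
\end{proof}

\section{Remarks on the kernel weights}\label{app:kernel}
Part of the gap between \eqref{eq:GM} and Theorem~\ref{thm:main} can be closed without changing the weights. Let $k=1$, with geodesic integrals. Let $\kappa\ge0$ be bounded, measurable, supported in $[0,1)$ and not almost everywhere zero. Put
\[
K_h(x,y)=h^{-d}\kappa\bigl(d_\M(x,y)/h\bigr),\qquad m_j=\int_{\R^d}|u|^j\kappa(|u|)\,\dd u,\qquad q_i=\sum_{j\ne i}K_h(x_i,x_j).
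\]
The weights of \cite{GM} are
\[
w^0_{ij}=\frac{2dm_0^2}{m_2h^2}\,\frac{K_h(x_i,x_j)}{q_iq_j}
\]
on all pairs with $K_h(x_i,x_j)>0$. Their sampling error is smaller than \eqref{eq:GM} suggests, because the first-order fluctuations of numerator and denominator cancel. This is the effect found by Delyon and Portier \cite{DP} for ordinary integrals.

\begin{proposition}
Let $\pi$ be smooth, $h\to0$ and $Nh^d/\log N\to\infty$. For fixed smooth $\alpha,\beta$,
\[
\langle c_\alpha,c_\beta\rangle_{w^0}=\langle\alpha,\beta\rangle_{L_2(\mu)}+O(h^2)+\OP\bigl(1/(Nh^d)\bigr).
\]
With probability tending to one, $\sum_ew^0_e\le Ch^{-2}$ and $\Err_\F(w^0)\ge ch^2\ge c(\log N/N)^{2/d}$. Constants here may also depend on $\kappa,\pi,\alpha,\beta$.
\end{proposition}
\begin{proof}
Let $q_h(x)=\int K_h(x,y)\,\dd\nu(y)$ and $G(x)=\langle\Pi_x\alpha(x),\beta(x)\rangle$, and write $q_i=(N-1)q_h(x_i)(1+\varepsilon_i)$. We use three facts from \cite[Appendix~A]{GM}. First, $\max_i|\varepsilon_i|\to0$ in probability. Second and third, uniformly in $x$ and for smooth $f$,
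\begin{align*}
\int K_h(x,y)f(y)\,\dd\mu(y)&=m_0f(x)+O(h^2),\\
\int K_h(x,y)c_\alpha(x,y)c_\beta(x,y)\,\dd\mu(y)&=h^2\frac{m_2}dG(x)+O(h^4).
\end{align*}
(The former expansion is stated there for densities and extends by linearity.) Define
\[
\Phi(x,y)=\frac{dm_0^2}{m_2h^2}\,\frac{K_h(x,y)c_\alpha(x,y)c_\beta(x,y)}{q_h(x)q_h(y)},\qquad\phi(x)=\int\Phi(x,y)\,\dd\nu(y).
\]
Then $\Phi$ is symmetric, $|\Phi|\le CK_h$, and $\phi=G/\pi+O(h^2)$. Write $\frac1{N-1}\sum_{j\ne i}\Phi(x_i,x_j)=\phi(x_i)+\varepsilon_i'$. Given $x_i$, both $\varepsilon_i$ and $\varepsilon_i'$ are centred means of i.i.d.\ terms, and their second moments are $O(1/(Nh^d))$.

On the event $\max_i|\varepsilon_i|\le1/2$ we have $q_i\asymp N$, and so $\sum_{j\ne i}|\Phi(x_i,x_j)|\le CN$. Expanding the denominators gives
\begin{align*}
\langle c_\alpha,c_\beta\rangle_{w^0}
&=\frac1{(N-1)^2}\sum_{i\ne j}\frac{\Phi(x_i,x_j)}{(1+\varepsilon_i)(1+\varepsilon_j)}\\
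&=\frac1{N-1}\sum_i\bigl(\phi(x_i)+\varepsilon_i'-2\phi(x_i)\varepsilon_i\bigr)+O\Bigl(\frac1N\sum_i\bigl(\varepsilon_i^2+|\varepsilon_i\varepsilon_i'|\bigr)\Bigr).
\end{align*}
The remainder is $\OP(1/(Nh^d))$. The main term is $N/(N-1)$ times the U-statistic with kernel
\[
\Psi(x,y)=\Phi(x,y)-\phi(x)\Bigl(\frac{K_h(x,y)}{q_h(x)}-1\Bigr)-\phi(y)\Bigl(\frac{K_h(x,y)}{q_h(y)}-1\Bigr).
\]
Uniformly in $x$,
\[
\int\Psi(x,y)\,\dd\nu(y)=\phi(x)-\int\frac{K_h(x,y)\phi(y)}{q_h(y)}\,\dd\nu(y)+\int\phi\,\dd\nu=\langle\alpha,\beta\rangle_{L_2(\mu)}+O(h^2).
\]
So the constant and linear parts of the Hoeffding decomposition sum to $\langle\alpha,\beta\rangle_{L_2(\mu)}+O(h^2)$. The degenerate part has variance at most $CN^{-2}\E\Psi(x_1,x_2)^2\le C/(N^2h^d)$. This proves the first claim.

On the same event, $\sum_ew_e^0\le Ch^{-2}N^{-2}\sum_iq_i\le Ch^{-2}$. The first claim, applied to constant forms, gives $\sum_ew_e^0\ell_e^2\to d\,\mu(\M)$ in probability. By the Cauchy--Schwarz inequality,
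\[
\spr(w^0)\ge\Bigl(\sum_ew^0_e\ell_e^2\Bigr)^2\Big/\sum_ew_e^0\ge ch^2
\]
with probability tending to one, and \eqref{eq:finite} completes the proof.
\end{proof}

\end{document}
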